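\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amssymb,amsthm,amsmath}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\lo}{\underline{t}}
\newcommand{\hi}{\overline{t}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Capacity constrained verification\\ with heterogeneous agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal allocates objects without money and can perfectly verify a limited number of reports. Erlanson and Kleiner found the optimal Bayesian mechanism for ex-ante identical agents. We characterize it for arbitrary independent types in $[0,1]$, allowing also for quotas and audit costs. With identical objects, each report is split into two nondecreasing scores. One counts if the agent wins and the other if he is also audited. The principal maximizes the total net of costs, and an agent's chance of winning unaudited does not depend on his report. For identical agents with atomless types, this extends the merit-with-guarantee rule to costly audits and symmetric matroid constraints. For heterogeneous agents, cutoffs do not suffice: with three agents, two objects and one audit, every nondecreasing function with Lipschitz constant below one occurs, after rescaling, as a piece of an optimal score. If only the numbers of identical objects and of audits are limited, the principal's value is concave in the number of audits, and for finite type distributions an optimal mechanism can be computed exactly in polynomial time.

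\medskip
\noindent\textit{Keywords}: Verification; Audit Capacity; Asymmetric Agents; Duality

\smallskip
\noindent\textit{JEL classification}: D82, D71
\end{abstract}

\newpage

\section{Introduction}

We study a principal who hands out objects to agents she knows to differ from one another. Every agent wants an object and privately knows how much the principal gains from giving him one. Money cannot be used. An audit reveals whether a claim is true, but there may be fewer audits than objects. The principal must therefore decide which agents to screen and which to serve on trust.

Consider a foundation with a hundred fellowships and a committee that can examine thirty files. Some applicants come from programs whose graduates are reliably good, and others from programs whose graduates vary a great deal. Some files take longer to examine, and there may be a limit on the awards in each field. An audit spent on one group is then unavailable for another, so the screening of different groups cannot be designed separately.

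\citet{EK} solve this problem for $m$ identical objects, $k<m$ free audits, and types drawn independently from a common positive density. Their main theorem states that a \emph{merit-with-guarantee rule} is optimal. Such a rule is described by at most three cutoffs, the ranking of the reports, and a lottery for the objects left over.

\medskip

We remove the assumption of identical distributions. We also allow agent-specific audit costs and any constraint on allocations and audits under which an audit can always be cancelled. Theorem~\ref{thm:main} shows that a \emph{score-with-guarantee rule} is optimal, and that every optimal allocation comes from such a rule. For identical objects it works as follows. Agent $i$'s report $t$ is written as $v_i(t)+\mu_i(t)$, where both terms are nondecreasing and $\mu_i$ has mean zero. Each winner contributes his allocation score $v_i$. An audited winner also contributes his audit score $\mu_i$, less the cost of the audit. The principal selects the winners and the audits jointly to maximize the total. The theorem also covers objects of different qualities, except for the monotonicity of $\mu_i$.

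Incentives come from the guarantee. The scores and the tie-breaking are such that an agent wins without an audit with the same probability at every report. This probability is all that a liar can obtain. A truthful agent obtains it as well, and in addition keeps the objects for which he is audited.

We use the characterization to determine when cutoffs describe the optimum. For identical agents with an atomless distribution, it yields the theorem of Erlanson and Kleiner and extends their formula to costly audits and symmetric matroid constraints (Theorem~\ref{thm:sym}). For heterogeneous agents no such description holds in general. In their own model with three agents, two objects and one audit, letting one agent's density differ suffices to force any nondecreasing function with Lipschitz constant below one to appear, after rescaling, as a piece of an optimal score (Theorem~\ref{thm:converse}). Thus our bounds on the slopes of the scores cannot be tightened.

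The problem nevertheless remains tractable when the only constraints are the numbers of identical objects and of audits. For finite type distributions with rational data, we compute an optimal mechanism exactly in polynomial time. For all independent distributions, the principal's value is concave in the number of audits (Theorem~\ref{thm:compute}). For convex capacity costs this answers a question of Erlanson and Kleiner on how much capacity to acquire.

Our method is to study the multipliers of the incentive constraints. The main step shows that any multipliers can be replaced, one agent at a time and at arbitrarily small loss, by multipliers of the shape described above. No characterization of feasible interim rules is needed.

\subsection{Related Literature}

\citet{BDL14} introduced the allocation of an object without transfers when any number of agents can be verified at a cost. \citet{BDL19} and \citet{CHL} treat several identical objects. \citet{EK} replace the cost by a capacity. They bound the interim allocation from above and prove that the bound is feasible by extending the methods of \citet{Border} and \citet{CKM}. We use their upper bound in Theorem~\ref{thm:sym} and obtain feasibility from Theorem~\ref{thm:main}. Limited audit capacity is also studied by \citet{BE}, for a divisible good, and by \citet{Taori}, for identically distributed agents who arrive over time.

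The paper closest to ours in method is \citet{HL}. They consider heterogeneous agents, objects of different qualities, and costly but unlimited audits. Their Theorem~1 shows that optimal mechanisms evaluate unaudited assignments by nondecreasing mean-preserving scores and keep each agent's expected unaudited quality constant. The mean-preserving scores and the dual formula below come from their paper, and our Lemmas~\ref{lem:weak} and~\ref{lem:strong} extend their duality to constrained audits. In their model the audit decision is taken separately for each pair of an agent and an object, so agents never compete for audits. Our contribution concerns this competition. We show that for identical objects the audit score is monotone as well, under any constraint of the kind described above. This second monotonicity is what yields Theorem~\ref{thm:sym}, and Theorem~\ref{thm:converse} is its converse. Hu and Li also give computational methods for their model, which has no audit capacity.

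That optimal Bayesian mechanisms maximize some virtual welfare is a general principle, developed for auctions by \citet{CDW12} and \citet{CDW16}. The former paper also reduces computation to virtual welfare maximization. Our algorithm follows this plan and uses two prices to evaluate interim rules exactly. The monotonicity argument is that of \citet{Topkis}. The split of a type into two nondecreasing parts parallels the comonotone improvement of risk-sharing rules in \citet{LM}.

\bigskip

Section~\ref{sec:model} sets up the model. Section~\ref{sec:opt} states the results, Section~\ref{sec:why} explains the main argument, and Section~\ref{sec:con} concludes. The proofs are in the appendix.

\section{Model and preliminaries}\label{sec:model}

The set of agents is $N=\{1,\dots,n\}$. Agent $i$ privately observes his type $t_i\in T:=[0,1]$. Types are independent, and $t_i$ has an arbitrary distribution $F_i$. We write $\bt$ for the type profile, $y^+=\max\{y,0\}$ and $y^-=(-y)^+$.

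An \emph{outcome} is a pair $(p,a)\in[0,1]^N\times\{0,1\}^N$. Here $p_i$ is the quality of the object assigned to $i$, with $p_i=0$ if he gets none, and $a_i=1$ if he is audited. An audit of $i$ costs $\kappa_i\ge0$ and reveals his type. If it exposes a lie, his object is withheld. An agent of type $t$ who receives quality $p_i$ has utility $u_i(t)p_i$, where $u_i(t)>0$. Under truthful reporting the principal's payoff is $\sum_i(t_ip_i-\kappa_ia_i)$.

The feasible outcomes form a nonempty finite set $X$. Throughout we assume that audits can be cancelled:
\begin{equation}\label{eq:cancel}
(p,a)\in X,\quad a'\in\{0,1\}^N,\quad a'\le a\qquad\Longrightarrow\qquad(p,a')\in X.
\end{equation}
This covers quotas, auditors who can handle only some agents, and a time budget from which different audits take different amounts. Objects are \emph{identical} if $p\in\{0,1\}^N$ for all $(p,a)\in X$. In the \emph{baseline model},
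\[
X=\Big\{(p,a)\in\{0,1\}^N\times\{0,1\}^N:\ \sum_ip_i\le m,\ \sum_ia_i\le k\Big\}
\]
for integers $m\ge1$ and $k\ge0$. The setting of \citet{EK} is the baseline model with $k<m<n$, zero costs, and a common positive density.

As they do, we work with direct mechanisms to which the principal commits. A \emph{mechanism} $\xi$ is a Borel map from report profiles to lotteries over $X$. Its interim rules are
\[
P_i(t):=\E[p_i\mid i\text{ reports }t],\qquad B_i(t):=\E[p_i(1-a_i)\mid i\text{ reports }t],
\]
where the other agents are truthful. A false report $t$ yields expected quality $B_i(t)$.

\begin{definition}
A mechanism is \emph{Bayesian incentive compatible (BIC)} if $P_i(t')\ge B_i(t)$ for all $i\in N$ and $t,t'\in T$. It is \emph{tight} if each $B_i$ equals a constant $\varphi_i$, called the \emph{guarantee} of agent $i$.
\end{definition}

Let $\Pi(\xi)$ be the principal's expected payoff under truthful reporting and let $V$ be its supremum over BIC mechanisms. A BIC mechanism is \emph{optimal} if it attains $V$.

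\paragraph{Reformulating the principal's problem}
Audits beyond those needed to deter lies can be dropped. The following reduction appears in some form in \citet{BDL14}, \citet{EK} and \citet{HL}.

\begin{lemma}\label{lem:tight}
Every tight mechanism is BIC. Every BIC mechanism can be made tight by cancelling audits, which leaves the allocation unchanged and does not lower $\Pi$.
\end{lemma}

It therefore suffices to maximize $\Pi$ over tight mechanisms.

\section{Optimal mechanism}\label{sec:opt}

We first describe the optimum in general. We then ask when it reduces to cutoffs, and finally how to compute it.

\subsection{Finding the optimal scores}

In a tight mechanism, the objects that agent $i$ receives unaudited are worth $\varphi_i\E[t_i]$ to the principal. This number is unchanged if she values them by any other function of $t_i$ with the same mean. Let $\V$ be the set of profiles $v=(v_i)_{i\in N}$ of bounded Borel functions on $T$ with $\E[v_i(t_i)]=\E[t_i]$ for all $i$. For $v\in\V$, put $\mu_i(t):=t-v_i(t)$ and
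\begin{align*}
S_v(p,a;\bt)&:=\sum_ip_iv_i(t_i)+\sum_ia_i\big(p_i\mu_i(t_i)-\kappa_i\big),\\
D(v)&:=\E\Big[\max_{(p,a)\in X}S_v(p,a;\bt)\Big].
\end{align*}

\begin{definition}\label{def:score}
A function $v_i:T\to[0,1]$ is an \emph{admissible score} for agent $i$ if
\begin{enumerate}[(a)]
\item $\E[v_i(t_i)]=\E[t_i]$;
\item $v_i$ is nondecreasing and $v_i(t)\le\max\{v_i(0),\,t-\kappa_i\}$ for all $t$;
\item when objects are identical, $\mu_i(t)=t-v_i(t)$ is nondecreasing too.
\end{enumerate}
A \emph{score-with-guarantee rule} is a tight mechanism that, for some profile $v$ of admissible scores, almost surely selects a maximizer of $S_v(\,\cdot\,;\bt)$ over $X$.
\end{definition}

The definition asks that score maximization be compatible with a constant $B_i$ for every agent at once. The main content of the next theorem is that this is always possible.

\begin{theorem}\label{thm:main}
For all independent type distributions, all costs $\kappa_i\ge0$, and every $X$ satisfying \eqref{eq:cancel}, a score-with-guarantee rule exists. Every such rule is optimal, and its scores $v$ satisfy
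\[
V=D(v)=\min_{v'\in\V}D(v').
\]
Moreover, after cancelling audits as in Lemma~\ref{lem:tight}, every optimal mechanism is a score-with-guarantee rule for these same scores.
\end{theorem}

By (b), all types below $v_i(0)+\kappa_i$ have the same allocation score. Auditing a winner of such a type strictly lowers $S_v$, so almost all of these types receive exactly the guarantee. For identical objects, (b) and (c) say that $v_i$ has slope between zero and one. In the baseline model, audits go to the winners with the highest values of $\mu_i(t_i)-\kappa_i$, as long as these are positive and capacity remains. They need not be the winners with the highest reports.

For one object and unlimited audits, the solution of \citet{BDL14} corresponds to scores that attain the upper bound in (b); see \citet{HL}. A capacity constraint can push the scores below this bound.

\subsection{When cutoffs suffice}

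We call the environment \emph{symmetric matroidal} if the following hold.
\begin{itemize}
\item Objects are identical. An outcome is feasible if and only if at most $k$ agents are audited and the winners form an independent set of a matroid on $N$, with rank function $r$.
\item For any two agents, some automorphism of the matroid maps the first to the second.
\item All agents have the same atomless distribution $F$ and the same cost $\kappa\ge0$.
\end{itemize}
One example is $r(S)=\min\{|S|,m\}$. Another has groups of equal size, a common cap on the objects given to each group, and a cap on the total.

Let $m=r(N)$, and let $R_q$ contain each agent independently with probability $1-q$. Adapting the notation of \citet{EK}, set
\begin{gather*}
c^{allo}(q):=\E[r(R_q)],\qquad c^{ic}_\varphi(q):=m-nq\varphi,\\
c^{aud}_\varphi(q):=\E[\min\{k,r(R_q)\}]+n(1-q)\varphi,
\end{gather*}
and let $c_\varphi$ be the minimum of these three polynomials.

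\begin{theorem}\label{thm:sym}
In a symmetric matroidal environment,
\[
V=\max_{\varphi\in[0,m/n]}U(\varphi),\qquad\text{where}\quad U(\varphi):=\int_0^1c_\varphi(F(x))\,dx-\kappa(m-n\varphi).
\]
For some maximizer $\varphi$, there is an optimal mechanism in which, for $F$-almost every $t$, an agent of type $t$ wins with probability $P(t)=-\frac1nc_\varphi'(F(t))$ and is audited with probability $P(t)-\varphi$.
\end{theorem}

For $r(S)=\min\{|S|,m\}$ and $\kappa=0$, these interim rules are the merit-with-guarantee rule, and we recover Theorem~1 of \citet{EK}. Cutoffs arise because under symmetry a common score can be used, and then both scores order the agents in the same way. The total score becomes linear in the slope of the allocation score, so the extreme slopes zero and one suffice.

\subsection{When cutoffs do not suffice}

With heterogeneous agents the two scores may order the agents differently. We show the consequences in a family of problems that can be solved explicitly. Take the baseline model with $n=3$, $m=2$, $k=1$ and zero costs. Agents 1 and 2 have a distribution $F$ with density $f$, and $t_3$ is uniform on $[0,1]$. Define
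\begin{equation}\label{eq:v}
v(t):=\frac13+\int_0^t\sigma(x)\,dx,\qquad
\sigma(t):=\begin{cases}0&\text{if }t<\frac13,\\ F(t)-(1-2t)f(t)&\text{if }\frac13\le t\le\frac12,\\ 1&\text{if }t>\frac12.\end{cases}
\end{equation}
Put $\mu(t)=t-v(t)$, $\lo=\min\{t_1,t_2\}$ and $\hi=\max\{t_1,t_2\}$.

\begin{proposition}\label{prop:three}
Suppose that $\sigma\ge0$, $v(\frac12)\ge\frac5{12}$ and $\E[v(t_1)]=\E[t_1]$. Then there is a score-with-guarantee rule with $v_1=v_2=v$ and $\varphi_3=0$. In every optimal mechanism, almost surely, agent 3 wins if and only if
\begin{equation}\label{eq:tau}
t_3>\tau:=v(\lo)+\mu(\hi)^+.
\end{equation}
\end{proposition}

To win, agent 3 must take an object from his weaker rival and the audit from his stronger rival. The threshold adds up the two opportunity costs.

\begin{example}
Let $f=12$ on $[\frac5{18},\frac13)$, $f=2$ on $[\frac13,\frac12]$, and $f=0$ elsewhere. On $[\frac13,\frac12]$ we get $\sigma(t)=6t-2$ and
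\[
v(t)=\tfrac13+3\big(t-\tfrac13\big)^2,
\]
so $v(\frac12)=\frac5{12}$. The positive and negative parts of $\mu(t_1)$ both have mean $\frac1{54}$, and Proposition~\ref{prop:three} applies. The rule constructed in its proof has guarantees $(\frac{31}{54},\frac{31}{54},0)$. Agent 3 has no guarantee although his expected type, $\frac12$, exceeds his rivals' expected type of $\frac{37}{108}$.
\end{example}

The next result shows that the parabola in this example can be replaced by almost any curve that respects the slope bounds.

\begin{theorem}\label{thm:converse}
Let $\psi:[0,1]\to\R$ be nondecreasing, with $\psi(0)=0$ and Lipschitz constant below one. There are $\delta>0$ and strictly positive densities $f_1=f_2$ and $f_3$ on $[0,1]$ with the following property. In the baseline model with $n=3$, $m=2$, $k=1$ and zero costs, the scores of every score-with-guarantee rule satisfy
\[
v_1\big(\tfrac13+\delta x\big)=v_1\big(\tfrac13\big)+\delta\psi(x)\qquad\text{for all }x\in[0,1].
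\]
If $\psi$ is strictly increasing, no optimal mechanism has allocation probabilities that depend only on the ranking of the reports and their positions relative to finitely many cutoffs.
\end{theorem}

Any nondecreasing $1$-Lipschitz function that vanishes at zero is a uniform limit of such functions $\psi$. Up to rescaling and closure, Theorems~\ref{thm:main} and~\ref{thm:converse} therefore identify exactly the local shapes that scores need to take when objects are identical.

\subsection{Finding the mechanism and the number of audits}

Write $V(k)$ for the value of the baseline model with $k$ audits.

\begin{theorem}\label{thm:compute}
Consider the baseline model with independent types and costs $\kappa_i\ge0$.
\begin{enumerate}[(i)]
\item The marginal value $V(k+1)-V(k)$ is nonincreasing in $k$.
\item If each $F_i$ has finite support and all data are rational, then $V(k)$ and an optimal mechanism can be computed exactly in time polynomial in the length of the input. The mechanism is a lottery over polynomially many rules, each of which can be run in polynomial time.
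\end{enumerate}
\end{theorem}

Part (ii) includes the tie-breaking, and the number of agents is part of the input, so the number of type profiles may be exponential. By part (i), if capacity $k$ can be acquired at a nondecreasing convex cost $C(k)$, it is optimal to stop at the first $k$ with
\[
V(k+1)-V(k)\le C(k+1)-C(k).
\]
In the setting of \citet{EK}, Theorem~\ref{thm:sym} gives a formula for the left-hand side.

\begin{remark}
For general distributions in the baseline model, round reports down to multiples of $\delta$ and run an optimal tight mechanism for the rounded types. The result is tight, hence exactly BIC, and it earns at least the value of the rounded problem. That value is at least $V-m\delta$. Indeed, in the rounded problem the principal can redraw each type from $F_i$ conditional on its reported cell and run an optimal tight mechanism for the original problem.
\end{remark}

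\section{Why a score-with-guarantee rule is optimal}\label{sec:why}

The proof of Theorem~\ref{thm:main} has three steps. The first provides a certificate of optimality.

\begin{lemma}\label{lem:weak}
If $\xi$ is tight and $v\in\V$, then $\Pi(\xi)\le D(v)$, with equality if and only if $\xi$ almost surely selects a maximizer of $S_v$.
\end{lemma}

The second step shows that these upper bounds leave no gap.

\begin{lemma}\label{lem:strong}
There is a tight mechanism $\xi^*$ with $\Pi(\xi^*)=\inf_{v\in\V}D(v)$.
\end{lemma}

The third step is to show that the infimum is attained, and that this happens at scores of the required shape.

\begin{lemma}\label{lem:shape}
The function $D$ attains its infimum over $\V$ at a profile of admissible scores.
\end{lemma}

To see where the shape comes from, consider agent $i$ in the baseline model and fix the other reports. Let $w_0$, $w_1+v_i(t)$ and $w_2+t$ be the largest values of $S_v$ when he loses, wins unaudited, and wins audited. The numbers $w_0,w_1,w_2$ do not depend on his type $t$. Apart from ties, he wins unaudited exactly when $v_i(t)$ exceeds the random hurdle
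\[
\max\{w_0,\,w_2+t\}-w_1.
\]
If this is to happen with probability $\varphi_i$ at each $t$, then $v_i(t)$ must be a $\varphi_i$-quantile of the hurdle. Every realization of the hurdle has slope zero or one in $t$. Its quantiles thus have slopes in $[0,1]$, and these slopes can be fractional. The proof uses a small quadratic penalty to select among the quantiles and to keep the mean of the score fixed.

\section{Conclusion}\label{sec:con}

With independent types and identical objects, a principal with limited audit capacity should use two monotone scores, one for objects and one for audits. For identical agents the scores agree on the order of the agents, and the merit-with-guarantee rule results. For heterogeneous agents they can disagree, and an agent may have to outweigh one rival for the object and another for the audit.

Our proofs use independence and perfect audits, and we do not treat correlated types or audits that can fail. For general continuous distributions, the scores are characterized by a convex program and the tie-breaking is shown to exist, but we give no formula for either. Finally, the results concern Bayesian incentives. \citet{EK} observe that their optimum is not ex-post incentive compatible, and we leave open which mechanism is best under that stronger requirement.

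\appendix
\section{Appendix}

\subsection{Tight mechanisms and duality}

\begin{proof}[Proof of Lemma~\ref{lem:tight}]
If the mechanism is tight, then $P_i(t')\ge B_i(t')=B_i(t)$, so it is BIC. Conversely, take a BIC mechanism and let $\varphi_i=\inf_tP_i(t)$, so that $B_i\le\varphi_i\le P_i$. When $i$ reports $t$, cancel his audit with probability
\[
\frac{\varphi_i-B_i(t)}{P_i(t)-B_i(t)},
\]
independently of everything else, where $0/0=0$. This is feasible by \eqref{eq:cancel}. It raises $B_i(t)$ to $\varphi_i$, does not affect the allocation or any $B_j$ with $j\neq i$, and does not increase costs.
\end{proof}

For any mechanism $\xi$ and $v\in\V$, let $L(\xi,v)$ be the expectation of $S_v$ under $\xi$. Since $S_v=\sum_i(t_ip_i-\kappa_ia_i)-\sum_i\mu_i(t_i)p_i(1-a_i)$, we have
\begin{equation}\label{eq:L}
L(\xi,v)=\Pi(\xi)-\sum_i\E[\mu_i(t_i)B_i(t_i)].
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
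Each $B_i$ is constant and each $\mu_i(t_i)$ has mean zero, so $\Pi(\xi)=L(\xi,v)$. By the definition of $D$, this is at most $D(v)$, with equality exactly under the stated condition.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:strong}]
We use the following minimax theorem \citep{Fan}. Let $\mathcal M$ be a compact convex subset of a Hausdorff topological vector space and let $\V$ be convex. If $L:\mathcal M\times\V\to\R$ is concave and upper semicontinuous in its first argument and convex in its second, then $\max_{\mathcal M}\inf_{\V}L=\inf_{\V}\max_{\mathcal M}L$.

Let $\mathcal M$ be the set of all mechanisms, identified when they agree almost surely. It is a closed, bounded and convex subset of the Hilbert space of square-integrable functions from type profiles to $\R^X$. Hence it is weakly compact. The function $L$ is affine in each argument and weakly continuous in $\xi$. As $X$ is finite, pointwise maximization gives $\max_\xi L(\xi,v)=D(v)$. So there is a mechanism $\xi$ with
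\[
\inf_{v\in\V}L(\xi,v)=\inf_{v\in\V}D(v).
\]
The right-hand side is finite by Lemma~\ref{lem:weak}, applied to a constant mechanism.

Choosing $\mu_i=K\,(B_i-\E[B_i(t_i)])$ in \eqref{eq:L} gives $L=\Pi(\xi)-K\sum_i\operatorname{Var}B_i(t_i)$. Since $K$ is arbitrary, each $B_i$ equals a constant $\varphi_i$ outside an $F_i$-null set $Z_i$. Therefore $L(\xi,v)=\Pi(\xi)$ for all $v\in\V$.

Pick $t_i^0\notin Z_i$. Let $\xi^*$ choose outcomes as $\xi$ does after every report in $Z_i$ has been replaced by $t_i^0$; audits still test the actual reports. Replacements have probability zero, so $\Pi(\xi^*)=\Pi(\xi)$, and under $\xi^*$ we have $B_i(t)=\varphi_i$ for every $t$.
\end{proof}

\subsection{The shape of the scores}

A function $J$ of two real variables is \emph{submodular} if
\[
J(t,y)+J(t',y')\le J(t,y')+J(t',y)\qquad\text{whenever }t<t'\text{ and }y<y'.
\]
This property is preserved by sums, by expectations, and by adding functions of one variable. We need two standard facts \citep{Topkis}.

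\begin{enumerate}[({F}1)]
\item If $\phi$ and $\chi$ are both nondecreasing or both nonincreasing, then $\max\{\phi(t),\chi(y)\}$ is submodular. The value $-\infty$ is allowed as long as the maximum is finite. Indeed, the largest of the four values of $\phi$ and $\chi$ appears on both sides of the inequality, and the other term on the left is at most either term on the right.
\item If $J$ is submodular and $J(t,\cdot)$ has a unique minimizer for each $t$, then the minimizer is nondecreasing in $t$. Otherwise, taking $y'$ to be the minimizer at $t$ and $y$ the minimizer at $t'$ would violate the inequality.
\end{enumerate}

\begin{lemma}\label{lem:replace}
For every $v\in\V$, $i\in N$ and $\varepsilon>0$, there is an admissible score $\tilde v_i$ with
\[
D(\tilde v_i,v_{-i})\le D(v)+\varepsilon\,\E[v_i(t_i)^2].
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Isolating agent $i$.}
Given $\bt_{-i}$, let $K(p,a)$ be the sum of the terms of $S_v$ that belong to agents other than $i$. Define
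\[
g(t):=\max_{(p,a)\in X:\,a_i=1}\{K(p,a)+tp_i-\kappa_i\},\qquad
\ell(y):=\max_{(p,a)\in X:\,a_i=0}\{K(p,a)+yp_i\},
\]
with $\max\emptyset=-\infty$. Both functions are nondecreasing. By \eqref{eq:cancel}, $\ell$ is finite, and it is convex with slopes in $[0,1]$. Cancelling $i$'s audit does not change $K$, and $tp_i-\kappa_i\le(t-\kappa_i)p_i$. Hence
\begin{equation}\label{eq:gl}
g(t)\le\ell(t-\kappa_i).
\end{equation}
Let $h(t,y):=\E_{\bt_{-i}}[\max\{g(t),\ell(y)\}]$. By independence, $D(v)=\E[h(t_i,v_i(t_i))]$, and $h$ does not depend on $v_i$.

\medskip
\emph{Step 2: The replacement.}
For $\lambda\in\R$, let $y_\lambda(t)$ be the unique minimizer over $y\in\R$ of
\[
H(t,y):=h(t,y)+\varepsilon y^2-\lambda y.
\]
The first-order condition says that $\lambda-2\varepsilon y_\lambda(t)$ is a subgradient of $h(t,\cdot)$ at $y_\lambda(t)$. These subgradients are monotone and lie in $[0,1]$, so
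\[
\frac{\lambda-1}{2\varepsilon}\le y_\lambda(t)\le\frac{\lambda}{2\varepsilon},\qquad
|y_\lambda(t)-y_{\lambda'}(t)|\le\frac{|\lambda-\lambda'|}{2\varepsilon}.
\]
By (F1), $H$ is submodular, so $y_\lambda$ is nondecreasing by (F2). By the intermediate value theorem we can fix $\lambda$ with $\E[y_\lambda(t_i)]=\E[t_i]$. Put $\tilde v_i=y_\lambda$ and take expectations in
\[
H(t_i,\tilde v_i(t_i))\le H(t_i,v_i(t_i)).
\]
The terms in $\lambda$ cancel, and the claimed bound on $D$ follows.

\medskip
\emph{Step 3: Condition (c).}
Suppose objects are identical. Divide $X$ into the outcomes with $p_i=0$, those with $(p_i,a_i)=(1,0)$, and those with $(p_i,a_i)=(1,1)$. This gives
\[
\max\{g(t),\ell(y)\}=\max\{w_0,\,w_1+y,\,w_2+t\},
\]
where $w_0,w_1,w_2\in[-\infty,\infty)$ depend only on $\bt_{-i}$ and are not all $-\infty$. With $y=t-z$, the right-hand side becomes
\[
t+\max\big\{w_0-t,\ \max\{w_1-z,\,w_2\}\big\},
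\]
which is submodular in $(t,z)$ by (F1). The function $\varepsilon(t-z)^2-\lambda(t-z)$ is submodular too, since its only cross term is $-2\varepsilon tz$. Thus $H(t,t-z)$ is submodular in $(t,z)$. Its unique minimizer in $z$ is $t-\tilde v_i(t)$, which is nondecreasing by (F2).

\medskip
\emph{Step 4: The bound in (b) and the range.}
Let $\gamma$ be the minimizer of the strictly convex function $\bar H(y):=\E_{\bt_{-i}}[\ell(y)]+\varepsilon y^2-\lambda y$. We have $H(t,y)\ge\bar H(y)$, with equality for $y\ge t-\kappa_i$ by \eqref{eq:gl}. If $t-\kappa_i\le\gamma$, it follows that $\tilde v_i(t)=\gamma$. If $t-\kappa_i>\gamma$, then $H(t,\cdot)$ is strictly increasing on $[t-\kappa_i,\infty)$, so $\tilde v_i(t)\le t-\kappa_i$. In both cases
\[
\tilde v_i(t)\le\max\{\gamma,\,t-\kappa_i\}.
\]
If $\gamma\ge0$, then $\tilde v_i(0)=\gamma$, and monotonicity gives $\gamma\le\E[t_i]\le1$. So $\tilde v_i$ takes values in $[0,1]$ and is admissible.

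If $\gamma<0$, then $\tilde v_i(t)\le t$ for all $t$, and the equality of means gives $\tilde v_i(t_i)=t_i$ almost surely. The displayed bound then forces $\kappa_i=0$. In this case replace $\tilde v_i$ by the identity, which is admissible and gives the same value of $D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
Applying Lemma~\ref{lem:replace} to each agent in turn, we see that $D$ has a minimizing sequence of profiles of admissible scores. These are monotone functions with values in $[0,1]$. By Helly's selection theorem, a subsequence converges at every point of $T$. Conditions (b) and (c) pass to pointwise limits. By bounded convergence, so do condition (a) and the value of $D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $\xi^*$ from Lemma~\ref{lem:strong} and a minimizer $v^*$ from Lemma~\ref{lem:shape}. Then $\Pi(\xi^*)=D(v^*)$, so $\xi^*$ is a score-with-guarantee rule by Lemma~\ref{lem:weak}.

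Let $\xi$ be any score-with-guarantee rule, with scores $v$. Lemmas~\ref{lem:tight} and~\ref{lem:weak} give
\[
D(v)=\Pi(\xi)\le V\le\inf_{v'\in\V}D(v'),
\]
so equality holds throughout. Finally, Lemma~\ref{lem:tight} turns any optimal mechanism into a tight one with payoff $V=D(v)$. By Lemma~\ref{lem:weak}, that mechanism almost surely maximizes $S_v$. \qed

\subsection{Proof of Theorem~\ref{thm:sym}}

Let $v$ be the scores from Theorem~\ref{thm:main}. Write $N_x=\{i:t_i>x\}$, which is distributed as $R_{F(x)}$.

\medskip
\noindent\emph{Step 1: $V\ge U(\varphi)$ for all $\varphi\in[0,m/n]$.}
The function $D$ is convex, and it is unchanged when the scores are permuted by an automorphism of the matroid. Averaging over all automorphisms gives every agent the score $\bar v=\frac1n\sum_iv_i$. Thus $V\ge D(\bar v,\dots,\bar v)$. By (b) and (c), $\bar v$ is Lipschitz with derivative $\sigma\in[0,1]$ almost everywhere.

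Let $d(t):=t-\bar v(t)-\kappa$, and define
\[
\rho:=(1-\sigma)\mathbf 1_{\{d>0\}},\qquad\eta:=(1-\sigma)\mathbf 1_{\{d\le0\}},\qquad e:=d(1)^-\ge0.
\]
The functions $\sigma,\rho,\eta$ are nonnegative and sum to one. Since $d$ is nondecreasing and $d(0)\le0$,
\[
d(t)^+=\int_0^t\rho(x)\,dx,\qquad d(t)^-=e+\int_t^1\eta(x)\,dx.
\]
Evaluating the second identity at zero, and then using $\E[d(t_i)]=-\kappa$, we obtain
\begin{equation}\label{eq:ids}
\bar v(0)=e-\kappa+\int_0^1\eta\,dx,\qquad
\int_0^1\big[\rho\,(1-F)-\eta F\big]dx-(e-\kappa)=0.
\end{equation}

Consider the following outcome. Build a basis $G$ greedily, in decreasing order of type, and give its members the objects. Let $G'$ consist of the first $\min\{k,m\}$ members of $G$, and audit those $i\in G'$ with $d(t_i)>0$. For every $x$, the set $G\cap N_x$ is a maximal independent subset of $N_x$. Hence $|G\cap N_x|=r(N_x)$ and $|G'\cap N_x|=\min\{k,r(N_x)\}$. The total score of this outcome is
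\[
\sum_{i\in G}\bar v(t_i)+\sum_{i\in G'}d(t_i)^+
=m\bar v(0)+\int_0^1\big[\sigma(x)\,r(N_x)+\rho(x)\min\{k,r(N_x)\}\big]dx.
\]
Take expectations, substitute the first identity in \eqref{eq:ids}, and add $n\varphi$ times the second. This gives
\[
V\ge\int_0^1\big[\sigma\,c^{allo}(F)+\rho\,c^{aud}_\varphi(F)+\eta\,c^{ic}_\varphi(F)\big]dx+(m-n\varphi)(e-\kappa)\ge U(\varphi).
\]

\medskip
\noindent\emph{Step 2: The bound is attained.}
Take an optimal tight mechanism, cancel all audits of losers, and average it over the automorphisms. The result is optimal and tight. It has a common interim allocation $P$, a common guarantee $\varphi$, and interim audit probability $P-\varphi$. Also $0\le n\varphi\le n\E[P(t_i)]\le m$.

Its expected audit cost is $\kappa(m-n\varphi)$. This is trivial if $\kappa=0$. If $\kappa>0$, then $v_i(0)>0$ for all $i$, since otherwise (b) would give $\E[v_i(t_i)]\le\E[(t_i-\kappa)^+]<\E[t_i]$. Adding an unaudited winner therefore strictly raises $S_v$. By Lemma~\ref{lem:weak} the winners almost surely form a basis, and the expected number of audits is $m-n\varphi$.

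We now apply the three bounds of \citet{EK}. At most $r(N_x)$ agents in $N_x$ win. At most $\min\{k,r(N_x)\}$ of them win with an audit, while on average $n(1-F(x))\varphi$ win without one. Finally, agents outside $N_x$ receive on average at least $nF(x)\varphi$ of the $m$ objects. Hence
\begin{equation}\label{eq:upper}
n\int_x^1P\,dF\le c_\varphi(F(x))\qquad\text{for all }x\in T.
\end{equation}
The left-hand side integrates over $x$ to $n\E[t_iP(t_i)]$, so $V\le U(\varphi)$. Together with Step 1, this shows that $V=U(\varphi)=\max U$.

It follows that \eqref{eq:upper} is an equality for almost every $x$, and by continuity for every $x$. The function $c_\varphi$ is Lipschitz, $c_\varphi(1)=0$, and $F(t_i)$ is uniform. Thus $c_\varphi(F(x))=-\int_x^1c_\varphi'(F(t))\,dF(t)$ for all $x$. We conclude that $P(t)=-\frac1nc_\varphi'(F(t))$ for $F$-almost every $t$. \qed

\subsection{Proof of Proposition~\ref{prop:three}}

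\emph{Step 1: Scores.}
By assumption and \eqref{eq:v}, $0\le\sigma\le1$. So $v$ and $\mu$ are nondecreasing and $v$ is admissible. We have $\mu\le0$ on $[0,\frac13]$ and $\mu\ge0$ on $[\frac13,1]$. On $[\frac12,1]$, $\mu$ equals a constant $\bar\mu\le\frac1{12}$.

Let $v_3(t)=\max\{\gamma,t-\bar\mu\}$. Its mean is at most $\frac12$ for $\gamma=0$. For $\gamma=\frac13$ the mean is at least
\[
\tfrac13+\tfrac12\big(\tfrac7{12}\big)^2=\tfrac{145}{288}>\tfrac12.
\]
We can therefore choose $\gamma\in[0,\frac13)$ so that $v_3$ is admissible.

\medskip
\noindent\emph{Step 2: Maximizing the total score.}
Allocation scores are nonnegative, and $v$ and $\mu$ are nondecreasing. The largest total score is thus
\begin{align*}
s_0&=v(\hi)+v(\lo)+\mu(\hi)^+=v(\hi)+\tau&&\text{if agent 3 loses,}\\
s_1&=v(\hi)+v_3(t_3)+\mu(\hi)^+&&\text{if agent 3 wins unaudited,}\\
s_2&=v(\hi)+t_3&&\text{if agent 3 wins audited.}
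\end{align*}
If $v_3(t_3)=\gamma$, then $s_1<s_0$. Otherwise $v_3(t_3)=t_3-\bar\mu$, and $s_1\le s_2$. So the maximum is $\max\{s_0,s_2\}$. Agent 3 wins in every maximizer if $t_3>\tau$, and in no maximizer if $t_3<\tau$.

The following mechanism always selects a maximizer. Order agents 1 and 2 by their reports, with a fair coin if $t_1=t_2$.
\begin{itemize}
\item If $t_3>\tau$, agent 3 wins and is audited. The other object goes to the higher of agents 1 and 2, except that a fair coin decides if $\hi\le\frac13$.
\item If $t_3\le\tau$, agents 1 and 2 win. Nobody is audited if $\hi\le\frac13$. If $\lo\ge\frac12$, the higher agent is audited with probability $1/(2\lo)$ and the lower agent otherwise. In all other cases the higher agent is audited.
\end{itemize}

\medskip
\noindent\emph{Step 3: Tightness.}
Clearly $B_3=0$, and by symmetry it remains to consider $B_1$. Note that $\tau\in[\frac13,1]$, so $t_3\le\tau$ has probability $\tau$ given $t_1$ and $t_2$. For $t\in[\frac13,\frac12]$, let
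\[
b(t):=\int_0^t\big[1-v(s)-\mu(t)\big]dF(s)+\int_t^1\big[v(t)+\mu(s)\big]dF(s).
\]
Then $B_1=b$ on $(\frac13,\frac12)$. The function $b$ is absolutely continuous, and almost everywhere
\begin{align*}
b'(t)&=(1-2t)f(t)-(1-\sigma(t))F(t)+\sigma(t)(1-F(t))\\
&=(1-2t)f(t)-F(t)+\sigma(t)=0.
\end{align*}
So $b$ is constant. For $t\le\frac13$,
\[
B_1(t)=\big(\tfrac13+\tfrac23\cdot\tfrac12\big)F(\tfrac13)+\int_{1/3}^1\big[\tfrac13+\mu(s)\big]dF(s)=b(\tfrac13).
\]
If $\lo\ge\frac12$, then $\tau=\lo$ and exactly one of agents 1 and 2 wins unaudited. It is the lower one with probability $\lo\cdot\frac1{2\lo}=\frac12$. Hence, for $t\ge\frac12$,
\[
B_1(t)=\int_0^{1/2}\big[1-v(s)-\bar\mu\big]dF(s)+\tfrac12\big(1-F(\tfrac12)\big)=b(\tfrac12).
\]
The mechanism is therefore a score-with-guarantee rule. By Theorem~\ref{thm:main}, every optimal mechanism almost surely allocates as some maximizer for the same scores does. Step 2 then gives \eqref{eq:tau}. \qed

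\subsection{Proof of Theorem~\ref{thm:converse}}

\emph{Step 1: The distributions.}
Let $\theta<1$ be a Lipschitz constant of $\psi$. Set $\varepsilon=(1-\theta)/8$, $\delta=\varepsilon/8$ and $I=[\frac13,\frac13+\delta]$. On $I$, let $\sigma_0(t)=\psi'((t-\frac13)/\delta)$, using a Borel version of $\psi'$ with values in $[0,\theta]$. Take $f_3=1$. We construct $f=f_1=f_2$ in three pieces.

On $I$, let $F$ solve the linear differential equation
\[
f(t)=F'(t)=\frac{F(t)-\sigma_0(t)}{1-2t},\qquad F(\tfrac13)=1-\varepsilon.
\]
Since $1-\varepsilon>\theta$, the solution is increasing and $f>0$. As $1-2t>\frac14$ on $I$, we have $f\le4$ as long as $F\le1$. Hence $F(\frac13+\delta)\le1-\frac\varepsilon2$. By construction, $\sigma=\sigma_0$ on $I$.

On $(\frac13+\delta,1]$, spread the remaining mass uniformly. The density there lies in $(0,2\varepsilon]$, so on $(\frac13+\delta,\frac12]$ we have $\sigma\ge1-\varepsilon-\frac{2\varepsilon}3\ge\frac34$. Thus $\sigma\ge0$ everywhere, and
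\[
v(\tfrac12)\ge\tfrac13+\tfrac34\big(\tfrac16-\tfrac1{64}\big)>\tfrac5{12}.
\]

The function $v$ is now determined. Since $\sigma_0<1$, we have $0<\mu\le\frac1{12}$ on $(\frac13,1]$, and so $M:=\int_{1/3}^1\mu\,dF\in(0,\frac\varepsilon{12}]$. On $[0,\frac13)$, take $f(t)$ proportional to $e^{\lambda t}$ with total mass $1-\varepsilon$. As $\lambda$ goes from $0$ to $\infty$, the integral $\int_0^{1/3}(\frac13-t)f(t)\,dt$ moves continuously from $\frac{1-\varepsilon}6>M$ towards zero. Choose $\lambda$ so that it equals $M$. Then $\E[\mu(t_1)]=0$, and Proposition~\ref{prop:three} applies. Moreover,
\[
v(\tfrac13+\delta x)=\tfrac13+\delta\psi(x)\qquad\text{for all }x\in[0,1].
\]

\medskip
\noindent\emph{Step 2: The score is forced.}
Let $\tilde v$ be the scores of any score-with-guarantee rule, so that $D(\tilde v)=V$. By Lemma~\ref{lem:weak}, the mechanism from the proof of Proposition~\ref{prop:three} almost surely maximizes $S_{\tilde v}$. For $t_2<\frac13<t_1<\frac12$, it selects an outcome with total score $t_1+\tilde v_2(t_2)$ if $t_3<\tau$, and one with total score $t_3+\tilde v_1(t_1)$ if $t_3>\tau$. Both outcomes are always feasible, and $\tau=\frac13+t_1-v(t_1)\in(0,1)$. For almost all such $(t_1,t_2)$, the two totals must therefore agree at $t_3=\tau$. That is,
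\[
\tilde v_1(t_1)-v(t_1)=\tilde v_2(t_2)-\tfrac13.
\]
By continuity, $\tilde v_1-v$ is constant on $[\frac13,\frac12]$, which proves the first claim.

\medskip
\noindent\emph{Step 3: Cutoffs fail.}
If $\psi$ is strictly increasing, both $v$ and $\mu$ are strictly increasing on $I$. For $t_2<t_1$ in the interior of $I$, the threshold $\tau=v(t_2)+\mu(t_1)$ then satisfies $t_2<\tau<t_1$ and is strictly increasing in each argument. Given finitely many cutoffs, choose such $t_1,t_2$ so that none of $t_1,t_2,\tau$ is a cutoff. On a neighborhood of the profile $(t_1,t_2,\tau)$, the ranking of the reports and their positions relative to the cutoffs are constant. Yet by \eqref{eq:tau}, agent 3 wins for sure on one part of this neighborhood and loses for sure on another, and both parts have positive probability. \qed

\subsection{Proof of Theorem~\ref{thm:compute}}

\emph{Step 1: Two prices.}
Auditing a loser never raises $S_v$, so we may assume $a\le p$. With $b=p-a$, maximizing $S_v$ means maximizing $\sum_i[b_iv_i(t_i)+a_i(t_i-\kappa_i)]$ over the integer points of
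\[
\Big\{(a,b)\ge0:\ a_i+b_i\le1\text{ for all }i,\ \ \sum_i(a_i+b_i)\le m,\ \ \sum_ia_i\le k\Big\}.
\]
This polytope describes a network flow. The source sends at most one unit to each agent. Agent $i$ sends $a_i$ to an audit node and $b_i$ to an object node. The audit node sends at most $k$ to the object node, which sends at most $m$ to the sink. Capacities are integers, so the vertices are integral. Linear programming duality now gives, for every $v\in\V$,
\[
\max_XS_v=\min_{\alpha,\beta\ge0}\Phi(\alpha,\beta),
\]
where
\begin{equation}\label{eq:prices}
\Phi(\alpha,\beta):=m\alpha+k\beta+\sum_i\max\{0,\ v_i(t_i)-\alpha,\ t_i-\kappa_i-\alpha-\beta\}.
\end{equation}
The three terms in the maximum correspond to an agent's three \emph{options}: losing, winning unaudited, and winning audited. Fix minimizing prices. By complementary slackness, a feasible outcome maximizes $S_v$ if and only if each agent gets an option that attains his maximum in \eqref{eq:prices}, all objects are used if $\alpha>0$, and all audits are used if $\beta>0$.

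\medskip
\noindent\emph{Step 2: Part (i).}
By Theorem~\ref{thm:main}, $V(k)=\min_{v\in\V}\E[\min_{\alpha,\beta\ge0}\Phi]$. The function $\Phi$ is affine in $k$, and $\V$ does not depend on $k$. Infima and expectations preserve concavity, so $V(k)$ is concave.

\medskip
\noindent\emph{Step 3: Exact interim rules.}
Suppose the supports have $Q$ points in total, and let $v$ be rational. We construct a rule $\xi_v$ that maximizes $S_v$ and compute its interim rules in polynomial time.

At each type profile, select the lexicographically smallest minimizer of $\Phi$. It is a vertex of the arrangement formed by the two axes and, for each agent $i$ and each $t$ in his support, the lines
\[
\alpha=v_i(t),\qquad\alpha+\beta=t-\kappa_i,\qquad\beta=t-\kappa_i-v_i(t).
\]
So there are $O(Q^2)$ candidate price pairs, and the list does not depend on the profile.

Fix a candidate $\pi$. Sort the agents into seven classes according to the set of options that attain their maximum at $\pi$. The directional derivative of $\Phi$ at $\pi$ depends only on the seven class sizes. It is linear on each cone between adjacent directions among $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,-1)$. By convexity, $\pi$ is selected if and only if the derivative is nonnegative in those of the six directions that are feasible, and positive in the feasible ones that are lexicographically negative. Thus the class sizes determine whether $\pi$ is selected.

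If $\pi$ is selected, choose how many members of each class get each of its options, subject to the capacities and the conditions of Step 1. A solution exists, and the lexicographically first one can be found by enumerating twelve integers between $0$ and $n$. Distribute the options uniformly at random within each class. This defines $\xi_v$.

For each $\pi$, $i$ and $t_i$, the conditional distribution of the class sizes takes at most $(n+1)^7$ values. By independence it can be computed by adding one agent at a time. Summing over $\pi$ and over the class sizes at which $\pi$ is selected gives $P_i(t_i)$ and $B_i(t_i)$ exactly. These numbers are integer multiples of $1/(n!\,\Delta)$, where $\Delta$ is the product of the denominators of all input probabilities. Their encoding length is therefore polynomial in the input, uniformly in $v$.

\medskip
\noindent\emph{Step 4: Part (ii).}
Consider the linear program in $Q+1$ variables
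\[
\min_{z,v}\ z\qquad\text{subject to}\qquad v\in\V,\qquad z\ge L(\xi_{v'},v)\ \text{ for all rational }v'\in\V.
\]
By Step 3 it has finitely many distinct constraints, each of polynomial length. The largest right-hand side equals $D(v)$ for rational $v$, and by continuity for all $v$. So the value of the program is $V(k)$. Computing $\xi_v$ solves its separation problem in polynomial time.

We use the following result of \citet[Theorem~6.4.9 and Lemma~6.5.15]{GLS}. Suppose a linear program has a finite optimum and is described by inequalities of polynomial length, and that a polynomial-time separation oracle returns such inequalities. Then one can find in polynomial time an optimal solution, together with an optimal dual solution supported on polynomially many inequalities returned by the oracle.

Here a dual solution consists of weights $\lambda_j\ge0$ on rules $\xi^j$, and multipliers $\varphi_i$ on the constraints $\E[v_i(t_i)]=\E[t_i]$. The dual constraints are
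\[
\sum_j\lambda_j=1,\qquad\sum_j\lambda_jB_i^j(t)=\varphi_i\quad\text{for all $i$ and all $t$ in the support of }F_i.
\]
The dual objective is the payoff of the lottery $\sum_j\lambda_j\xi^j$. Treat each report outside the support as a fixed point of the support. The lottery is then tight and has payoff $V(k)$. \qed

\end{document}
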